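# Lower bounds on the residual gap of block Lanczos-type solvers without orthonormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the direction matrices of a block Lanczos-type solver are orthonormalized, its residual gap is controlled by the largest approximation and residual norms. Aihara, Imakura, and Morikuni asked whether large residual norms remain the main cause of the gap without orthonormalization. We show that they need not be. For every binary precision of at least 20 bits, with unit roundoff $\mathbf u$, rounding to nearest, and no fused operations, we construct a $5\times5$ system with condition number below 9 and two orthonormal right-hand sides. On it, the block BiCGSTAB residual norm decreases monotonically to below $32\mathbf u$, while the true residual norm is at least $2^{-13}$. We then treat a family of symmetric positive definite matrices with condition number $\kappa\to\infty$. For almost every right-hand side with $s\ge2$ columns, one error permitted by the standard rounding model makes the gaps of block CG and block BiCGSTAB exceed the known bound by a factor of order at least $\kappa$. Conversely, consider block CG with any positive definite matrix, Gaussian right-hand sides, and a Krylov subspace of full dimension. To first order in $\mathbf u$ and with high probability, the loss grows at most like $\kappa$ for $s=2$, which is sharp, and at most like $\kappa^{3/2}$ for $s\ge3$.

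## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $B=[b_1,\dots,b_s]\in\mathbb R^{n\times s}$. This paper concerns the accuracy with which block Krylov subspace methods solve

$$AX=B. \tag{1.1}$$

The block conjugate gradient method (Bl-CG) [11] and the block BiCGSTAB method (Bl-BiCGSTAB) [6] both contain updates of the form

$$X_{k+1}=X_k+P_k\alpha_k,\qquad R_{k+1}=R_k-(AP_k)\alpha_k, \tag{1.2}$$

with a direction matrix $P_k\in\mathbb R^{n\times s}$ and a coefficient matrix $\alpha_k\in\mathbb R^{s\times s}$. Rounding errors create a *residual gap* $G_k:=(B-AX_k)-R_k$, which determines the true residual once $R_k$ is negligible.

For $s=1$, the gap is bounded in terms of the largest approximation and residual norms [7, 14]. This motivates the suppression of residual peaks. Conventional residual smoothing does not improve the accuracy [8], whereas cross-interactive residual smoothing (CIRS) can [3]. In extending CIRS to (1.1), Aihara, Imakura, and Morikuni [1, Theorem 2.2] proved that, if all $P_j$ have orthonormal columns, then to first order in the unit roundoff $\mathbf u$,

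$$\|G_k\|\le k(3+4s\sqrt s+2m\sqrt s)\,\mathbf u\|A\|\max_{j\le k}\|X_j\|+3(k+1)\,\mathbf u\max_{j\le k}\|R_j\|. \tag{1.3}$$

Here $m$ is the largest number of nonzero entries in a row of $A$. They left open whether residual peaks are also the main source of large gaps when orthonormality is not assumed [1, section 2].

Nearly dependent columns have long been known to harm block methods [5, 11, 16]. Tadano, Sakurai, and Kuramashi [15] traced the gaps observed in Bl-BiCGSTAB to errors in matrix multiplications, and our examples exploit this mechanism. A sequel [2] to [1] extends (1.3) to inexact orthonormalization, and notes that the earlier evidence for the benefit of orthonormalization was qualitative. We know of no previous lower bound on the gap of these solvers in which the residual history is controlled. Exact floating-point examples for single-vector methods, on matrices with $\mathbf u\kappa_2(A)>1$, appear in [13].

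We answer the question of [1] negatively and measure how badly (1.3) fails.

1. On a well-conditioned system with decreasing residual norms, the gap of Bl-BiCGSTAB can exceed a constant independent of the precision (Theorem 3.1). This is a statement about actual rounding to nearest.
2. The failure does not require special right-hand sides. For a family of positive definite matrices and almost every $B$, the worst-case gap in the standard rounding model exceeds (1.3) by a factor of order at least $\kappa_2(A)$. The residual norms of Bl-BiCGSTAB remain bounded up to that point (Theorem 4.3).
3. For Bl-CG with two Gaussian right-hand sides, this power of $\kappa_2(A)$ is the largest possible, to first order in $\mathbf u$ and with high probability (Corollary 5.3).

Section 2 fixes the algorithms and the error model. Sections 3, 4, and 5 prove the three results in turn, and section 6 gives concluding remarks.

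Throughout, $\|\cdot\|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle_F$ is its inner product, and $\|\cdot\|_2$ is the spectral norm. We write $\kappa:=\kappa_2(A)$, $X_*:=A^{-1}B$, and

$$\mathcal K_j:=\operatorname{range}[B,AB,\dots,A^{j-1}B]\subset\mathbb R^n.$$

For positive definite $A$, we put $\|Y\|_A^2:=\operatorname{tr}(Y^\top AY)$. Projections act columnwise, and the initial guess is zero.

## 2. Recursion formulas without orthonormalization

### 2.1. Solvers

Both solvers start with $P_0=R_0=B$. For symmetric positive definite $A$, Bl-CG combines (1.2) with

$$\alpha_k=(P_k^\top AP_k)^{-1}R_k^\top R_k,\qquad P_{k+1}=R_{k+1}+P_k(R_k^\top R_k)^{-1}R_{k+1}^\top R_{k+1}.$$

If $\dim\mathcal K_{k+1}=(k+1)s$, the first $k+1$ steps are well defined, and the following hold in exact arithmetic [11, 16].

- For $j\le k+1$, $X_j$ is the $A$-orthogonal projection of $X_*$ onto $\mathcal K_j$.
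- For $j\le k+1$, the blocks $R_0,\dots,R_{j-1}$ are mutually orthogonal and span $\mathcal K_j$.
- For $j\le k$, $P_j$ is $R_j$ minus its $A$-orthogonal projection onto $\mathcal K_j$.

Consequently,

$$\|X_j\|_A\le\|X_*\|_A,\qquad \|X_*-X_j\|_A\le\|X_*\|_A,\qquad \|P_j\|\le\kappa\|B\|. \tag{2.1}$$

The last bound follows from $\|P_j\|_A\le\|R_j\|_A\le\|A\|_2\|X_*\|_A$.

We use Bl-BiCGSTAB with the shadow residual $B$, as in the experiments of [1]. One iteration reads

$$\begin{aligned}
&V_k=AP_k,\qquad \text{solve }(B^\top V_k)\alpha_k=B^\top R_k,\\
&X_k'=X_k+P_k\alpha_k,\qquad R_k'=R_k-V_k\alpha_k,\\
&T_k=AR_k',\qquad \omega_k=\langle R_k',T_k\rangle_F/\langle T_k,T_k\rangle_F,\\
&X_{k+1}=X_k'+\omega_kR_k',\qquad R_{k+1}=R_k'-\omega_kT_k,\\
&\text{solve }(B^\top V_k)\beta_k=B^\top T_k,\qquad P_{k+1}=R_{k+1}-(P_k-\omega_kV_k)\beta_k.
\end{aligned}\tag{2.2}$$

The second line is the update of the form (1.2). Convergence is tested on both $R_k'$ and $R_{k+1}$.

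Suppose that $A$ is symmetric positive definite, $\dim\mathcal K_{k+1}=(k+1)s$, and $\omega_0,\dots,\omega_{k-1}\ne0$. In exact arithmetic, the two solvers then have the same $\alpha_k$, and [6]

$$P_k=q_k(A)P_k^{\rm CG},\qquad R_k'=q_k(A)R_{k+1}^{\rm CG},\qquad q_k(A):=\prod_{i<k}(I-\omega_iA). \tag{2.3}$$

### 2.2. Local errors

In the standard model [9], each scalar operation has an arbitrary relative error of modulus at most $\mathbf u$. For fixed data without breakdown, define the first-order gap

$$\Gamma_k:=\limsup_{\mathbf u\to0}\ \mathbf u^{-1}\sup\|G_k\|,$$

where the supremum is over all such errors. Part (a) below is the usual local analysis; compare [1, 15].

**Proposition 2.1.** *Consider an update (1.2) in either solver.*

*(a) To first order in $\mathbf u$, it changes the gap by at most*

$$\mathbf u\big[(m+2s)\|A\|\|P_k\|\|\alpha_k\|+\|A\|\|X_{k+1}\|+\|R_{k+1}\|\big]. \tag{2.4}$$

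*(b) Suppose that one product $(P_k)_{ip}(\alpha_k)_{pq}$ in the update of the approximation has relative error $\mathbf u$, and all other operations are exact. Then all residuals are as in exact arithmetic, and from this update onward the gap has norm*

$$\mathbf u\,|(P_k)_{ip}(\alpha_k)_{pq}|\,\|Ae_i\|.$$

*Proof.* The errors in $P_k\alpha_k$ and $AP_k$ are at most $s\mathbf u\|P_k\|\|\alpha_k\|$ and $m\mathbf u\|A\|\|P_k\|$. Multiplying $AP_k$ by $\alpha_k$ adds at most $s\mathbf u\|A\|\|P_k\|\|\alpha_k\|$. The two additions have errors at most $\mathbf u\|X_{k+1}\|$ and $\mathbf u\|R_{k+1}\|$. This gives (a). Part (b) holds because the approximations never enter the other recursions. ∎

Since $\|P_k\|\|\alpha_k\|\le\sqrt s\,\kappa_2(P_k)\|P_k\alpha_k\|$, omitting orthonormalization costs at most a factor of order $\max_j\kappa_2(P_j)$ in (1.3). We next show that a computed iteration can incur this entire factor.

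## 3. Large residual gap with decreasing residual norms

In this section, the arithmetic is binary with a $t$-bit significand, $t\ge20$, and $\mathbf u=2^{-t}$. Each operation is separately rounded to nearest, without underflow or overflow. Inner products and matrix products may be summed in any order. The $2\times2$ systems are solved by Gaussian elimination with partial pivoting.

Let $\varepsilon$ be a power of two with $32\mathbf u\le\varepsilon\le\sqrt{\mathbf u}/32$, and put $\theta:=\mathbf u/(4\varepsilon)$. Define the exactly representable matrices

$$A_\pm:=\begin{bmatrix}4&0&-1&2&0\\0&4&-1&0&0\\2&2&3&1&0\\0&4\varepsilon&1-\varepsilon&4&0\\0&0&0&2&4\pm\theta\end{bmatrix},\qquad B:=[e_1,e_2]. \tag{3.1}$$

**Theorem 3.1.** *The matrices (3.1) satisfy $\kappa_2(A_\pm)<9$. In the above arithmetic, Bl-BiCGSTAB reaches $X_1'$ without breakdown, and all quantities named in (2.2) up to that point are identical for the two signs. The approximations have norms below $1/2$, we have $\kappa_2(P_1)\le1/\varepsilon$, and*

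$$\|R_0\|>\|R_0'\|>\|R_1\|>\varepsilon>\|R_1'\|.$$

*Nevertheless, both the true residual and the residual gap at $X_1'$ have norm at least*

$$\frac{\mathbf u}{256\,\varepsilon}\ \ge\ \frac{\mathbf u\,\kappa_2(P_1)}{256}.$$

*Proof.* By Gershgorin's theorem, the symmetric part of $A_\pm$ has eigenvalues at least $1-2\varepsilon$. Also, $\|A_\pm\|_2^2\le\|A_\pm\|_1\|A_\pm\|_\infty=72$. Since $\varepsilon\le2^{-15}$, we obtain $\kappa_2(A_\pm)<9$.

We use two rules, both invariant under scaling by powers of two. Let $p,q$ be integers and $y=p+q\varepsilon$.

- (F1) If $|y|\le32$, then $y$ is representable, because $32/\varepsilon\le2^t$.
- (F2) If $1/2<|y|\le32$ and $|r|\le128$, then $y+r\varepsilon^2$ rounds to $y$. Indeed, $|r|\varepsilon^2\le\mathbf u/8$, and the spacing near $y$ is at least $\mathbf u$.

*First iteration.* By (F1), the following are computed exactly: $B^\top V_0=4I$, $\alpha_0=I/4$, and

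$$R_0'=-\frac12\begin{bmatrix}0&0\\0&0\\1&1\\0&2\varepsilon\\0&0\end{bmatrix},\qquad
T_0=-\frac12\begin{bmatrix}-1&-1+4\varepsilon\\-1&-1\\3&3+2\varepsilon\\1-\varepsilon&1+7\varepsilon\\0&4\varepsilon\end{bmatrix}.$$

The exact inner products are

$$4\langle R_0',T_0\rangle_F=6+4\varepsilon+14\varepsilon^2,\qquad 4\langle T_0,T_0\rangle_F=24+16\varepsilon+86\varepsilon^2.$$

All summands are nonnegative. By (F1) and (F2), every order of summation discards exactly the terms in $\varepsilon^2$, so the computed $\omega_0$ is $1/4$. The rest of the iteration is exact. It gives $X_1=(B+R_0')/4$, $P_0-\omega_0V_0=R_0'$, and

$$\beta_0=\frac18\begin{bmatrix}1&1-4\varepsilon\\1&1\end{bmatrix},\quad
R_1=\frac18\begin{bmatrix}-1&-1+4\varepsilon\\-1&-1\\-1&-1+2\varepsilon\\1-\varepsilon&1-\varepsilon\\0&4\varepsilon\end{bmatrix},\quad
P_1=\frac18\begin{bmatrix}-1&-1+4\varepsilon\\-1&-1\\0&0\\1&1\\0&4\varepsilon\end{bmatrix}.$$

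The matrix $64P_1^\top P_1$ has trace below 6 and determinant $80\varepsilon^2$. Hence $\kappa_2(P_1)\le6/(\sqrt{80}\,\varepsilon)<1/\varepsilon$.

*Second iteration.* Only the $(5,2)$ entry of $A_\pm P_1$ is inexact. It equals $(2+16\varepsilon\pm\mathbf u)/8$, and the spacing in $[2,4)$ is $4\mathbf u$, so the term $\pm\mathbf u$ is lost. This is the only place where $4\pm\theta$ multiplies a nonzero number, and thus the two runs coincide. We obtain

$$V_1=\frac18\begin{bmatrix}-2&-2+16\varepsilon\\-4&-4\\-3&-3+8\varepsilon\\4-4\varepsilon&4-4\varepsilon\\2&2+16\varepsilon\end{bmatrix},\qquad
\alpha_1=\frac1{32\varepsilon}\begin{bmatrix}1+8\varepsilon&1\\-1&-1+8\varepsilon\end{bmatrix}.$$

The elimination for $\alpha_1$ pivots on the second row, has multiplier $1/2$, and is exact by (F1).

For integers $1\le|p|\le4$ and $|q|\le16$, the two rules give

$$\operatorname{fl}\big([\,p,\ p+q\varepsilon\,]\,\alpha_1\big)=\frac{8p-q}{32}\,[1,1].$$

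They also give $\operatorname{fl}([4-4\varepsilon,\,4-4\varepsilon]\alpha_1)=[1,1]$, while $[0,4\varepsilon]\alpha_1$ is computed exactly. Therefore

$$R_1'=\frac\varepsilon8\begin{bmatrix}0&4\\0&0\\0&2\\-1&-1\\0&4\end{bmatrix},\qquad
X_1'=\frac1{64}\begin{bmatrix}13&-3\\-2&14\\-8&-8\\2&2-16\varepsilon\\-1&-1+8\varepsilon\end{bmatrix}.$$

The assertions about the residual and approximation norms can now be read off. Finally, the first column of $B-A_\pm X_1'$ is $\pm(\theta/64)e_5$, whereas the $(5,1)$ entry of $R_1'$ is zero. ∎

Taking $\varepsilon=32\mathbf u$ gives a true residual norm of at least $2^{-13}$ in every precision covered by the theorem. In double precision, this run passes the stopping test $10^{-14}$ used in [1], although its true residual norm exceeds $10^{-4}$. The right-hand side of (1.3) is $O(\mathbf u)$ here.

The coincidence of the two runs also rules out a repair by postprocessing.

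**Corollary 3.2.** *Let $Y$ be any function of $B$ and the quantities named in (2.2), computed up to $X_1'$ and $R_1'$ in Theorem 3.1. Then, for at least one sign,*

$$\|B-A_\pm Y\|\ge\frac{\mathbf u}{260\,\varepsilon}.$$

*Proof.* The first column $y$ of $Y$ does not depend on the sign. Let $r:=\max_\pm\|e_1-A_\pm y\|$ and $A_0:=(A_++A_-)/2$. Averaging and subtracting the two residuals gives $\|e_1-A_0y\|\le r$ and $\theta|y_5|\le r$. The fifth entry of $A_0^{-1}e_1$ is $-1/64$, and $\|A_0^{-1}\|_2\le2$. Thus $r\ge\theta(1/64-2r)$. Since $\theta\le1/128$, it follows that $r\ge\theta/65$. ∎

Corollary 3.2 covers every smoothing scheme that only recombines the output of the solver, with scalar or matrix parameters and even in exact arithmetic. It does not cover CIRS, which changes the matrices that are multiplied by $A$.

## 4. Residual gap for almost all right-hand sides

The right-hand side in (3.1) is tuned to the matrix. We now show that (1.3) also fails for generic right-hand sides.

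Fix $s\ge2$, $n\ge3s$, and a unit vector $v\in\mathbb R^n$ with at least two nonzero entries. Let $N$ be any symmetric matrix with $Nv=0$ whose restriction to $v^\perp$ has simple eigenvalues. For small $\delta>0$, set

$$A:=\delta^2vv^\top+(I-vv^\top)+\delta N. \tag{4.1}$$

This matrix has one eigenvalue $\delta^2$ and a cluster of width $O(\delta)$ around 1, so $\kappa\sim\delta^{-2}$. All limits in this section are taken as $\delta\to0$.

### 4.1. Generic right-hand sides

Let $g:=B^\top v$ and $\gamma:=\|g\|$. If $g\ne0$, choose an orthogonal matrix $\Omega$ with first column $g/\gamma$, and write

$$B\Omega=\gamma ve_1^\top+C,\qquad C=[c_1,C_2],\qquad v^\top C=0.$$

Suppose that

$$\operatorname{rank}[C,NC,N^2C_2]=3s-1. \tag{4.2}$$

Then the subspaces

$$\operatorname{range}[C,NC_2]\subset\operatorname{range}[C,NC]\subset\operatorname{range}[C,NC,N^2C_2]$$

have dimensions $2s-1$, $2s$, and $3s-1$. Let the unit vector $w$ span the orthogonal complement of the first in the second. Let $W_2\in\mathbb R^{n\times(s-1)}$ be an orthonormal basis of the orthogonal complement of the second in the third. Define

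$$h:=w^\top Nc_1/\gamma,\qquad Z:=W_2^\top N^2C_2,\qquad z:=W_2^\top Nw.$$

By construction, $h\ne0$ and $Z$ is nonsingular.

**Lemma 4.1.** *For almost every $B$, all entries of $g$ are nonzero, (4.2) holds, and $z\ne0$.*

*Proof.* By Fubini's theorem, it suffices to fix $g$ and treat almost every $C$. Condition (4.2) is the nonvanishing of a polynomial in $C$. Where it holds, $\|z\|^2$ is a rational function of $C$. Hence one example suffices.

Since its eigenvalues are simple, $N$ is unreduced tridiagonal in some orthonormal basis $f_1,\dots,f_{n-1}$ of $v^\perp$. Take the columns $c_1=f_1$ and $c_p=f_{3p-3}$ for $2\le p\le s$. The last nonzero coordinates of

$$c_1,\ Nc_1,\ c_2,\ Nc_2,\ N^2c_2,\ \dots,\ c_s,\ Nc_s,\ N^2c_s$$

occur at positions $1,2,\dots,3s-1$, which proves (4.2).

Here $w$ is a unit vector in $\operatorname{span}(f_2,f_4)$ orthogonal to $Nf_3$, and its fourth coordinate is nonzero. Thus the last nonzero coordinate of $Nw$ is the fifth. Such a vector lies in $\operatorname{range}[C,NC,N^2C_2]$ but not in $\operatorname{range}[C,NC]$, so $z\ne0$. ∎

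### 4.2. Cancellation in the third update

The product $P_2\alpha_2$ of Bl-CG has norm $O(\kappa)$ by (2.1). The next lemma shows that each of its two factors is already at least of order $\kappa$.

**Lemma 4.2.** *Let $B$ be as in Lemma 4.1. For small $\delta$, we have $\dim\mathcal K_3=3s$, and exact Bl-CG satisfies*

$$\delta R_2\to\frac{h}{1+h^2}\,wg^\top,\qquad
\delta^2v^\top P_2\to\frac{h^2}{(1+h^2)^2}\,g^\top,\qquad
\liminf\delta^2\|\alpha_2\|\ge\gamma|h|\,\|Z^{-1}z\|. \tag{4.3}$$

*Proof.* Replacing $B$ by $B\Omega$ replaces $R_j,P_j,\alpha_j$ by $R_j\Omega,P_j\Omega,\Omega^\top\alpha_j\Omega$. We may therefore compute with $B=[\gamma v+c_1,C_2]$ and $g=\gamma e_1$. The space $\mathcal K_3$ contains the columns of $C_2$, $NC_2$, and $N^2C_2$, together with

$$\begin{aligned}
(A-I)^2b_1&=\gamma v+O(\delta^2),\\
(A-\delta^2I)b_1&=c_1+O(\delta),\\
\delta^{-1}(A-I)(A-\delta^2I)b_1&=Nc_1+O(\delta).
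\end{aligned}\tag{4.4}$$

Hence it has dimension $3s$ and converges to $\mathcal K_*:=\operatorname{range}[v,C,NC,N^2C_2]$.

*The case $n=3s$.* The space $\mathcal K_2$ is spanned by $b_1$, the columns of $C_2$ and $NC_2$, and

$$(A-I)b_1=-(1-\delta^2)\gamma v+\delta Nc_1.$$

These vectors are orthogonal to $W_2$ and remain independent at $\delta=0$. Thus $\mathcal K_2^\perp$ has an orthonormal basis $W=[w_\delta,W_2]$ with $w_\delta=w+O(\delta)$. Orthogonality to $(A-I)b_1$ gives

$$v^\top w_\delta=\delta h+O(\delta^2).$$

Put $M:=W^\top A^{-1}W$ and $Y:=W^\top A^{-1}B$. We insert the expansion

$$A^{-1}=\delta^{-2}vv^\top+(I-vv^\top)-\delta N+\delta^2N^2+O(\delta^3)$$

and use $W^\top[C_2,NC_2]=0$ and $W_2^\top[v,c_1,Nc_1,w_\delta]=0$. This yields

$$M=\begin{bmatrix}1+h^2+O(\delta)&O(\delta)\\-\delta z+O(\delta^2)&I+O(\delta)\end{bmatrix},\qquad
Y=\underbrace{\begin{bmatrix}\gamma h+O(\delta)&O(1)\\O(\delta^3)&Z+O(\delta)\end{bmatrix}}_{=:\tilde Y}\begin{bmatrix}\delta^{-1}&0\\0&\delta^2I\end{bmatrix}. \tag{4.5}$$

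In particular, $Y$ is nonsingular.

Since $R_2\perp\mathcal K_2$ and $W^\top A^{-1}R_2=W^\top(X_*-X_2)=Y$, we have $R_2=WM^{-1}Y$. Because $\mathcal K_3=\mathbb R^n$, the third step solves the system, so $P_2\alpha_2=A^{-1}R_2$. Also, $W^\top P_2=W^\top R_2$. It follows that

$$\alpha_2=Y^{-1}MY,\qquad P_2=A^{-1}WM^{-2}Y.$$

The first two assertions of (4.3) follow from

$$\delta Y\to\gamma h\,e_1e_1^\top,\qquad M\to\operatorname{diag}(1+h^2,I),\qquad \delta v^\top A^{-1}W\to he_1^\top.$$

By (4.5), the lower left block of $\tilde Y^{-1}M\tilde Y$ is $-\delta\gamma hZ^{-1}z+O(\delta^2)$. The corresponding block of $\alpha_2$ is $\delta^{-3}$ times this, which proves the third assertion.

This computation used only $g\ne0$ and (4.2). Its error terms are uniform for $(v,N,B)$ near any triple with these two properties.

*The case $n>3s$.* The matrices $R_2$, $P_2$, and $\alpha_2$ are unchanged if $A$ is replaced by its compression $\hat A$ to $\mathcal K_3$. Let $(\hat\delta^2,\hat v)$ be the smallest eigenpair of $\hat A$, with $\|\hat v\|=1$. The first vector in (4.4) has Rayleigh quotient $\delta^2+O(\delta^4)$. Hence $\hat\delta^2=\delta^2+O(\delta^4)$ and, with a suitable sign, $\hat v=v+O(\delta^2)$.

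For unit vectors $y,y'\in\mathcal K_3$ orthogonal to $\hat v$, we therefore have

$$y^\top(A-I)y'=\delta\,y^\top Ny'+O(\delta^4).$$

Thus $\hat A$ has the form (4.1) with parameters $(\hat\delta,\hat v,\hat N)$, where $\hat N$ converges to the compression of $N$ to $\mathcal K_*$. That compression gives the same $w$, $h$, $Z$, and $z$ as $N$.

Identify $\mathcal K_3$ with $\mathcal K_*$ by orthogonal maps tending to the identity. The uniform estimates of the first case give (4.3) with $\hat\delta,\hat v$ in place of $\delta,v$. The hats can be removed because $\hat\delta/\delta\to1$, $\hat v\to v$, and $\|P_2\|=O(\delta^{-2})$ by (2.1). ∎

### 4.3. Lower bound for both solvers

**Theorem 4.3.** *For almost every $B\in\mathbb R^{n\times s}$, there are constants $c,K>0$, independent of $\delta$ and $\mathbf u$, such that the following hold for (4.1) and all sufficiently small $\delta$.*

*(a) In exact arithmetic, Bl-CG and Bl-BiCGSTAB complete three updates of the form (1.2). Up to that point, their approximation norms are at most $K\|X_*\|$. The residual norms are at most $K$ for Bl-BiCGSTAB and $K\sqrt\kappa$ for Bl-CG. If $n=3s$, the residual then vanishes.*

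*(b) In either solver, one relative error of size $\mathbf u$ in the third such update, with all other operations exact, creates a permanent gap of norm at least*

$$c\,\mathbf u\,\kappa\,\|A\|\|X_*\|. \tag{4.6}$$

*Proof.* Let $B$ be as in Lemma 4.1. We have $\gamma\delta^{-2}\le\|X_*\|\le\|B\|\delta^{-2}$ and $\|X_*\|_A=O(\delta^{-1})$. By (2.1), Bl-CG satisfies

$$\|X_j^{\rm CG}\|=O(\delta^{-2}),\qquad \|R_j^{\rm CG}\|=O(\delta^{-1}),\qquad \|v^\top R_j^{\rm CG}\|=O(1) \tag{4.7}$$

for $j\le3$. With Lemma 4.2, this proves (a) for Bl-CG.

For Bl-BiCGSTAB, put $J:=I-vv^\top$, so that $A=J+O(\delta)$. If $R_j'$ is bounded and $\|JR_j'\|$ stays away from zero, then $\omega_j=1+O(\delta)$. In that case, $I-\omega_jA$ is $O(\delta)$ on $v^\perp$ and multiplies $v$ by $1+O(\delta^2)$. We verify these two conditions for $j=0,1$.

The matrix $B^\top AB$ has a nonsingular limit. Hence $R_0'=R_1^{\rm CG}$ is bounded, and $v^\top R_0'\to g^\top$. Since $B^\top R_0'=0$, we obtain $B^\top JR_0'\to-gg^\top\ne0$. This settles $j=0$.

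Next, $R_1'=(I-\omega_0A)R_2^{\rm CG}$ is bounded by (4.7). Moreover, (4.3) and $W_2^\top w=0$ give

$$W_2^\top R_1'=W_2^\top\Big(\frac{1-\omega_0}{\delta}I-\omega_0N\Big)\delta R_2^{\rm CG}\ \to\ -\frac{h}{1+h^2}\,zg^\top\ne0.$$

This settles $j=1$.

Thus (2.3) applies, and $R_2'=q_2(A)R_3^{\rm CG}$ is bounded by (4.7). The choice of $\omega_j$ ensures $\|R_{j+1}\|\le\|R_j'\|$. Bounded residuals imply approximation norms $O(\delta^{-2})$, which completes (a).

For (b), note that $v^\top q_2(A)=(1+O(\delta^2))v^\top$ and that no entry of $g$ vanishes. By (4.3), in both solvers every column of $P_2$ has an entry of modulus at least $c'\delta^{-2}$, for a fixed $c'>0$. After decreasing $c'$, some entry $(\alpha_2)_{pq}$ has this property too. Choose $i$ with $|(P_2)_{ip}|\ge c'\delta^{-2}$.

Since $\|Ae_i\|\to(1-v_i^2)^{1/2}>0$ for every $i$, Proposition 2.1(b) gives a gap of at least a constant times $\mathbf u\delta^{-4}$. This is (4.6). ∎

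Evaluated on these iterates, the right-hand side of (1.3) is $O(\mathbf u\kappa)$, whereas (4.6) is of order $\mathbf u\kappa^2$. For Bl-BiCGSTAB, this loss is not preceded by any growing residual peak.

The lower bound needs no cooperation between different errors. The first-order part of the gap is linear in the relative errors. If these are independent, with mean zero and variances comparable to $\mathbf u^2$, its root mean square norm is therefore also at least of order (4.6).

## 5. Upper bound for random right-hand sides

We now ask whether a higher power of $\kappa$ could occur in Theorem 4.3. In this section, $A$ is symmetric positive definite, and all iteration matrices are those of exact Bl-CG.

Some assumption on $B$ is necessary. Take

$$A=\begin{bmatrix}I&C^\top\\C&\Sigma+CC^\top\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},\quad C=\begin{bmatrix}1&1\\0&\varepsilon\end{bmatrix},\quad \Sigma^{-1}=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

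The lower block of $P_1$ is $-C$, and $\alpha_1=C^{-1}\Sigma^{-1}C$. Hence $|(P_1)_{32}(\alpha_1)_{21}|=1/\varepsilon$. By Proposition 2.1(b), $\Gamma_2\to\infty$ as $\varepsilon\to0$, although $\kappa$ stays bounded.

We therefore let $B$ have independent standard normal entries, with $s\ge2$. We assume that $\dim\mathcal K_{k+1}=(k+1)s$ for some $B$, and hence almost surely.

Randomness does not keep the direction matrices well conditioned. For $A=I+vv^\top+\delta N$, the matrix $P_1$ tends to a matrix of rank one as $\delta\to0$. We instead bound $\alpha_k$ directly.

### 5.1. An invariance of the block Krylov subspace

Write $x_q:=A^{-1}b_q$. Adding a multiple of $x_q$ to another column $b_p$ leaves a hyperplane of $\mathcal K_j$ fixed. This deformation was suggested by the multicomponent Toda flows [4]. The proof below also uses conditioning on all but one Gaussian coordinate, a standard device in smoothed analysis [12].

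**Lemma 5.1.** *Let $p\ne q$, $1\le j\le k+1$, and $\tau\ge1$. Let $\mathcal H$ be the span of all columns of $[B,\dots,A^{j-1}B]$ except $b_p$. Let $d$ denote the distance to $\mathcal H$ in either the Euclidean norm or the $A$-norm. With probability at least $1-1/\tau$,*

$$d(x_q)\le\tau\|x_q\|\,d(b_p). \tag{5.1}$$

*Proof.* Condition on the columns other than $b_p$. Write $b_p=y+\xi x_q/\|x_q\|$ with $y\perp x_q$, and condition on $y$. Then $\xi$ is standard normal.

For $1\le i<j$, the vector $A^ix_q=A^{i-1}b_q$ is one of the columns that span $\mathcal H$. Thus $\mathcal H$ does not depend on $\xi$. It follows that $d(b_p)^2$ is a nonnegative quadratic in $\xi$ with leading coefficient $d(x_q)^2/\|x_q\|^2$. Hence

$$d(b_p)\ge|\xi-\xi_0|\,d(x_q)/\|x_q\|$$

for some $\xi_0$ independent of $\xi$. The event $|\xi-\xi_0|<1/\tau$ has probability at most $1/\tau$. ∎

For a matrix $Y=\sum_{i=0}^kA^iBc_i$ with columns in $\mathcal K_{k+1}$, define $\operatorname{ev}(Y):=c_0$. Then $\operatorname{ev}(R_j)=I$ for $j\le k$. Let $\Pi_j$ be the Euclidean orthogonal projector onto $\mathcal K_j$, with $\Pi_0=0$.

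In either inner product, the coefficient of $b_p$ in the projection of a vector $y$ onto $\mathcal K_j=\mathcal H\oplus\operatorname{span}(b_p)$ has modulus at most $d(y)/d(b_p)$. The two versions of (5.1) therefore imply, respectively,

$$|\operatorname{ev}(\Pi_jX_*)_{pq}|\le\tau\|X_*\|,\qquad |\operatorname{ev}(X_j)_{pq}|\le\tau\|X_*\|. \tag{5.2}$$

### 5.2. Coefficient matrices and the residual gap

**Theorem 5.2.** *Put $\mu:=34$ if $s=2$ and $\mu:=7s\sqrt\kappa$ if $s\ge3$. Under the assumptions of this section, for $\tau\ge1$ and with probability at least $1-4s^2/\tau$,*

$$\|\alpha_k\|\le\mu\,\tau\,\|X_*\|.$$

*Proof.* Put $L:=\tau\|X_*\|$. The component of $b_1$ along a unit eigenvector for the smallest eigenvalue of $A$ is standard normal. Hence $\|A^{-1}\|_2\le L$ outside an event of probability $1/\tau$, and we assume this below.

*Identities.* Let $E_j:=X_*-X_j$ and $F_j:=E_j^\top AE_j$. Galerkin orthogonality gives $R_i^\top E_j=F_j$ for $i\le j$. Define

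$$\Theta:=(R_k^\top R_k)^{-1},\quad U:=\sum_{i=0}^k(R_i^\top R_i)^{-1},\quad F:=F_k,\quad D:=F_k-F_{k+1}.$$

Then $0\prec\Theta\preceq U$ and $0\prec D\preceq F$.

The columns of $X_{k+1}-R_k\alpha_k$ lie in $\mathcal K_k$, so $R_k\alpha_k=(I-\Pi_k)X_{k+1}$. Multiplying by $R_k^\top$ gives the block Hestenes–Stiefel relation $\alpha_k=\Theta D$ (compare [10]). Applying $\operatorname{ev}$ instead gives

$$\alpha_k=\operatorname{ev}(X_{k+1})-\operatorname{ev}(\Pi_kX_*)+\operatorname{ev}(\Pi_kE_{k+1}). \tag{5.3}$$

Applying $\Pi_j=\sum_{i<j}R_i(R_i^\top R_i)^{-1}R_i^\top$ to $E_k$ and $E_{k+1}$, we also obtain

$$\begin{aligned}
UF&=\operatorname{ev}(\Pi_{k+1}X_*)-\operatorname{ev}(X_k),\\
\Theta F&=\operatorname{ev}(\Pi_{k+1}X_*)-\operatorname{ev}(\Pi_kX_*),\\
UD&=\operatorname{ev}(X_{k+1})-\operatorname{ev}(X_k).
\end{aligned}\tag{5.4}$$

Moreover, $FUF=E_k^\top\Pi_{k+1}E_k\preceq\|A^{-1}\|_2F$. Consequently, the four products $\Theta D$, $\Theta F$, $UD$, and $UF$ have positive eigenvalues and traces at most $\operatorname{tr}(UF)\le sL$.

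*The case $s\ge3$.* Fix $p\ne q$. Apply Lemma 5.1 in the $A$-norm with $j=k+1$, and in the Euclidean norm with $j=k$. The second application is unnecessary if $k=0$. By (5.2), the first two terms of (5.3) have $(p,q)$ entries of modulus at most $L$.

For the third term, let $d$ be the Euclidean distance of the second application. Its subspace $\mathcal H$ is contained in $\mathcal K_{k+1}$, so the optimality of $X_{k+1}$ gives $\|E_{k+1}e_q\|\le\sqrt\kappa\,d(x_q)$. Thus

$$|\operatorname{ev}(\Pi_kE_{k+1})_{pq}|\le\|E_{k+1}e_q\|/d(b_p)\le\sqrt\kappa\,L.$$

Hence $|(\alpha_k)_{pq}|\le3\sqrt\kappa\,L$ outside an event of probability $2/\tau$.

For each $p<q$, let the orthogonal matrix $\Omega$ replace $e_p,e_q$ by $(e_p\pm e_q)/\sqrt2$. The matrix $B\Omega$ is again Gaussian and gives the same $L$. The preceding estimate therefore applies to the $(p,q)$ and $(q,p)$ entries of $\Omega^\top\alpha_k\Omega$. Their sum is $(\alpha_k)_{pp}-(\alpha_k)_{qq}$.

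Thus the diagonal entries of $\alpha_k$ differ by at most $6\sqrt\kappa\,L$, and their mean lies in $[0,L]$. Every entry has modulus at most $7\sqrt\kappa\,L$. The total failure probability is at most $(4s(s-1)+1)/\tau$.

*The case $s=2$.* Put $\operatorname{sk}(M):=|M_{12}-M_{21}|$. We have $\|M\|^2=\operatorname{tr}(M^2)+\operatorname{sk}(M)^2$. If $M$ has positive eigenvalues, this implies

$$\|M\|\le\operatorname{tr}M+\operatorname{sk}(M). \tag{5.5}$$

Apply (5.2) for both norms, both ordered pairs $(p,q)$, and $j=k,k+1$; it is trivial for $j=0$. The total failure probability is now at most $9/\tau$. By (5.4), each of $\operatorname{sk}(UF)$, $\operatorname{sk}(\Theta F)$, and $\operatorname{sk}(UD)$ is at most $4L$.

If $\kappa_2(F)\le3$, then (5.5) gives

$$\|\Theta D\|\le\|\Theta F\|\,\|F^{-1}\|_2\|D\|_2\le3(2L+4L).$$

If $\kappa_2(U)\le3$, the same bound follows from $\Theta D=(\Theta U^{-1})(UD)$.

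Suppose that both condition numbers exceed 3. For a symmetric matrix $S$, put

$$\vec S:=\big((S_{11}-S_{22})/2,\ S_{12}\big)\in\mathbb R^2.$$

The eigenvalues of $S$ are $\tfrac12\operatorname{tr}S\pm\|\vec S\|$. For symmetric $S$ and $T$, direct calculation gives

$$\operatorname{sk}(ST)=2\|\vec S\|\|\vec T\|\,|\sin\angle(\vec S,\vec T)|.$$

From $\kappa_2(F)>3$, we get $\|\vec D\|\le\frac12\operatorname{tr}D\le\frac12\operatorname{tr}F<2\|\vec F\|$. Likewise, $\|\vec\Theta\|<2\|\vec U\|$.

If $\vec\Theta$ or $\vec D$ vanishes, then $\operatorname{sk}(\Theta D)=0$. Otherwise, the subadditivity of $|\sin|$ along the chain $\vec\Theta,\vec F,\vec U,\vec D$ yields

$$\operatorname{sk}(\Theta D)\le2\operatorname{sk}(\Theta F)+4\operatorname{sk}(UF)+2\operatorname{sk}(UD)\le32L.$$

By (5.5), $\|\alpha_k\|\le34L$. ∎

**Corollary 5.3.** *Let $A$ be symmetric positive definite, let $B$ have independent standard normal entries, and suppose that $\dim\mathcal K_k=ks$ almost surely. With $\mu$ and $\tau$ as in Theorem 5.2, and with probability at least $1-4ks^2/\tau$, the first-order gap of Bl-CG satisfies*

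$$\Gamma_k\le k\big[(m+2s)\,\mu\,\tau\,\kappa\,\|B\|+\sqrt\kappa+1\big]\,\|A\|\|X_*\|.$$

*Proof.* Sum (2.4) over the $k$ steps and apply Theorem 5.2 to each $\alpha_j$. By (2.1), we have $\|P_j\|\le\kappa\|B\|$, $\|X_j\|\le\sqrt\kappa\|X_*\|$, and $\|R_j\|\le\|A\|\|X_*\|$. ∎

Here $\|B\|$ concentrates around $\sqrt{ns}$. Fix $n$, $s$, $k$, and the failure probability. Uniformly over $A$, the ratio $\Gamma_k/(\|A\|\|X_*\|)$ is then $O(\kappa)$ for $s=2$ and $O(\kappa^{3/2})$ for $s\ge3$.

Since Theorem 4.3 holds almost surely, for any probability below one there is a $c>0$ such that this ratio is at least $c\kappa$ with that probability, for the family (4.1), $k=3$, and small $\delta$. The exponent 1 is therefore sharp for two Gaussian right-hand sides.

## 6. Concluding remarks

The orthonormality hypothesis in (1.3) cannot be removed, and the absence of residual peaks cannot replace it. Without it, Bl-BiCGSTAB can have a gap of constant size on a well-conditioned system with two right-hand sides. For generic right-hand sides, both Bl-CG and Bl-BiCGSTAB can lose a factor of order $\kappa$. For Bl-CG with two Gaussian right-hand sides, this is the exact order of the worst first-order loss.

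Theorem 4.3 concerns the standard error model, and Corollary 5.3 gives no uniform control of the terms of higher order in $\mathbf u$. For $s\ge3$, we have only located the exponent of $\kappa$ between $1$ and $3/2$. Upper bounds of the same kind for the gap of Bl-BiCGSTAB, and for nonsymmetric matrices, remain open.
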